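# SMOOTHED ANALYSIS OF EQUALITY CONSTRAINED OPTIMIZATION WITHOUT CONSTRAINT QUALIFICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take any problem with $n$ variables and $m\le n$ equality constraints whose data have Lipschitz second derivatives on a ball, and add small Gaussian affine terms to the data. We describe a randomized algorithm that sees only the perturbed problem. With high probability, unless it leaves the ball, it reaches a point from which Newton's method converges quadratically. The limit is either a local minimizer with full rank Jacobian and positive definite reduced Hessian, or an infeasible local minimizer of the exact penalty function. The number of evaluations is polynomial in the dimension, the bounds on the data, the penalty parameter and the inverse noise level when $n-m\ge n^{\gamma}$ for a fixed $\gamma>0$. It is quasi-polynomial for every $m$. Accuracy $\varepsilon$ costs only $O(\log\log(1/\varepsilon))$ further steps. No constraint qualification or second order condition is assumed.

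**Key words.** nonlinear programming, constrained optimization, smoothed analysis, quadratic convergence.

**AMS subject classifications.** 65K05, 90C30, 90C60

## 1. Introduction.

Our subject is the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0, \tag{1.1}$$

with smooth $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$, $1\le m\le n$.

The convergence theory of practical methods for (1.1) usually rests on two assumptions that cannot be checked in advance. The trust cylinder method of Bielschowsky and Gomes [3] is a good example. Its global analysis needs the iterates to stay away from the points where $\nabla h$ loses rank. Its local analysis needs them to approach a *good minimizer*: a KKT point where $\nabla h$ has full rank and the Hessian of the Lagrangian is positive definite on the null space of $\nabla h$.

The customary justification is that these properties are generic [19]. This says nothing about running time. Quantitative forms of Sard's theorem [21] have constants that deteriorate exponentially with $n$, and exponentially degenerate minimizers can indeed survive every small linear perturbation (Proposition 5.3).

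Worst-case bounds, in turn, are polynomial in $1/\varepsilon$ for a tolerance $\varepsilon$ [6, 9, 11, 14], and this is unavoidable even without constraints [5]. Finding KKT points to high accuracy is CLS-complete already for a quadratic on a box [12]. Global bounds in $\log\log(1/\varepsilon)$ are known when nondegeneracy constants are postulated for the whole problem [13].

We show that regularity and positive curvature at the limit point can be *produced* by an algorithm, in the smoothed model of Spielman and Teng [18]. Let the input be

$$f(x)=f_0(x)+a^Tx,\qquad h(x)=h_0(x)+Gx+c, \tag{1.2}$$

where $f_0,h_0$ are arbitrary and the entries of $a,G,c$ are independent $N(0,\sigma^2)$ variables, unknown to the algorithm. Fix $\Lambda\ge1$ and let

$$P(x)=f(x)+\Lambda\|h(x)\|,\qquad d=n-m,\qquad \alpha=\frac{\log(n+2)}{\log(d+2)}.$$

Our main result, Theorem 4.3, applies when the relevant level set of $P$ lies in a ball on which the data have Lipschitz second derivatives. It states that

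$$\Gamma^{O(\alpha^6)}+O(\log\log(1/\varepsilon))$$

evaluations suffice, with probability $1-\delta$, to come within $\varepsilon$ of a good minimizer of (1.1) or of an infeasible strict local minimizer of $P$. Here $\Gamma$ is polynomial in $n$, $\Lambda$, $1/\sigma$, $1/\delta$, the radius and the bounds on the data. Some infeasible outcome must be allowed, since (1.1) may have no feasible point. For constraints that are regular on a bounded cylinder, and a feasible start, that outcome disappears, only $f$ needs to be perturbed, and the bound is polynomial for all $m$ (Corollary 5.1).

We are not aware of such a result even without constraints. The closest ones concern special structures: complex polynomial systems [4], real Gaussian polynomial systems [16], factorized semidefinite programs [7], local maximum cuts in complete graphs [1], and discrete problems that admit pseudopolynomial global algorithms [2].

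The method perturbs the problem along a random path that ends, at a random time, at the given input, and it follows the path by local descent. The linear term of the objective performs a random walk, which adds nothing to the merit function on average. A point with little curvature loses unusually much merit at the next step, so such points are visited rarely. The same accounting shows that the iterates move slowly. We use this fact, on several scales, to reduce the number of small singular values of $\nabla h$ to zero.

The stability of *global* minimizers under random linear terms is a known principle [2, 15, 20], and random walk perturbations appear in [10]. Here they are made to work with local descent alone. Covering arguments related to our Lemma 3.5 are used in [7].

Section 2 states the algorithm. Section 3 bounds its cost and its probability of failure. Section 4 treats local convergence and contains the main theorem. Section 5 gives consequences and an example, and Section 6 lists what remains open.

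## 2. The algorithm.

Norms are Euclidean or induced. We regard $p=(a,G,c)$ as a vector with at most $3n^2$ entries, and write $(f_0,h_0)\oplus p$ for the problem (1.2). An $m\times n$ Jacobian has $m$ singular values, the least being $\sigma_{\min}$.

The algorithm starts at the origin and receives numbers $R,L,\Lambda\ge1$ and $\sigma,\delta\in(0,1]$. It works in $\mathcal B=\{x:\|x\|\le2R\}$. Define

$$q_0=1,\qquad q_{i+1}=2q_i(d+q_i),$$

and let $I\le n$ be the least positive integer with $q_I\ge m$. The remaining parameters are

$$\Gamma=\frac{100\,nLR\Lambda}{\sigma\delta},\qquad \kappa=\Gamma^{-5},\qquad w_1=\Gamma^{-30},\qquad w_{j+1}=w_j^{64},\qquad \tau=w_I^{20},$$

$$\rho=\tau^7,\qquad \nu=\tau^{32},\qquad M=\nu^{-3},\qquad \Delta=\frac{\nu}{8M},\qquad s=2\kappa\Delta,$$

$$K=\lfloor(\Gamma s)^{-2}\rfloor,\qquad \ell_j=\lceil w_j/s^2\rceil\quad(1\le j\le I).$$

Here $\kappa$ and $\tau$ are the curvature and the singular value we aim for, $\rho$ is the radius of the final cylinder $\|h(x)\|\le\rho$, and $\Delta$ is a trust region radius. The exponents were chosen to keep the proofs short.

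Since $q_i\ge(d+2)^{2^{i-1}}$ for $i\ge1$, we have $I\le2+\log_2\alpha$. Hence

$$1/\tau=\Gamma^{O(\alpha^6)},\qquad \tfrac12\Gamma^{-2}\le Ks^2\le\Gamma^{-2},\qquad w_j\le\ell_js^2\le2w_j. \tag{2.1}$$

The random path has two independent parts. The first is

$$W_k=s(\xi_1+\dots+\xi_k),$$

where the $\xi_i$ are independent and uniform on $\{-1,1\}^n$. For the second, take independent perturbations $Y^j_i$, for $1\le j\le I$ and $i\ge0$. Each has independent $N(0,w_j^2)$ entries, conditioned on $\|Y_i^j\|\le4nw_j$. By Markov's inequality, this conditioning at most doubles any probability. Set

$$Y_k=\sum_{j=1}^I Y^j_{\lfloor k/\ell_j\rfloor},\qquad Z_k=Y_k+(W_k,0,0).$$

Thus the $j$th level of $Y_k$ is redrawn every $\ell_j$ steps, and $\|Y_k\|\le8nw_1$.

The *merit function* of a problem $(f,h)$ is

$$\psi(x)=f(x)+\Lambda\sqrt{\|h(x)\|^2+\nu^2}.$$

Let $\mathcal L(x,\lambda)=f(x)+\lambda^Th(x)$ and $\lambda(x)=\Lambda h(x)/\sqrt{\|h(x)\|^2+\nu^2}$. Then $\|\lambda(x)\|\le\Lambda$, and

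$$\nabla\psi(x)=\nabla_x\mathcal L(x,\lambda(x)),\qquad v^T\nabla^2\psi(x)v=v^T\nabla^2_{xx}\mathcal L(x,\lambda(x))v\quad\text{if }\nabla h(x)v=0. \tag{2.2}$$

We reduce $\psi$ by trust region steps [8] on the model $Q(v)=\nabla\psi(x)^Tv+\frac12v^T\nabla^2\psi(x)v$. Its minimum over $\|v\|\le\Delta$ is denoted by $Q^*$.

ALGORITHM 2.1. *The procedure* DESCEND$(\psi,x)$.

```
1.    WHILE ||x|| ≤ R
1.1.    Find v with ||v|| ≤ Δ and Q(v) ≤ Q* + MΔ³.
1.2.    IF ψ(x+v) > ψ(x) − MΔ³, RETURN x.
1.3.    x ← x + v.
2.    RETURN x.
```

ALGORITHM 2.2. *The main method.*

```
1.    Random path:
1.1.    Draw t uniformly from {1,...,K}, independently of the path Z.
1.2.    x^0 ← 0.
2.    Tracking: FOR k = 1,...,t
2.1.    Let ψ_k be the merit function of (f,h) ⊕ (Z_k − Z_t).
2.2.    y ← DESCEND(ψ_k, x^(k−1)).
2.3.    Let z minimize ψ_k among x^0,...,x^(k−1).
2.4.    IF ψ_k(z) < ψ_k(y), y ← DESCEND(ψ_k, z).
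2.5.    x^k ← y.
3.    Final test at x = x^t:
3.1.    IF ||x|| > R, QUIT (outside).
3.2.    IF ∇²ψ_t(x) has an eigenvalue ≤ κ, QUIT (failure).
3.3.    IF ||h(x)|| > ρ, QUIT (infeasible).
3.4.    IF σ_min(∇h(x)) ≤ τ, QUIT (failure).
3.5.    QUIT (solution).
```

All choices other than $t$ and $Z$ follow fixed deterministic rules. The last merit function, $\psi_t$, is that of the input. Every iterate lies in $\mathcal B$, and

$$\psi_k(x^k)\le\psi_k(x^i)\qquad(0\le i\le k). \tag{2.3}$$

An *evaluation* means computing $f$, $h$ and their first two derivatives at one point. Step 2.3 uses only stored values.

## 3. Global convergence.

Call a problem *$C$-smooth* if, on $\mathcal B$, both functions and their first two derivatives have norm at most $C$, and the second derivatives are $C$-Lipschitz. We use two hypotheses.

**H1 (Smoothness):** $(f_0,h_0)$ is $L_0$-smooth, and $L=2L_0+18Rn/\sqrt\delta$.

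**H2 (Noise):** $(f,h)=(f_0,h_0)\oplus p$, where the entries of $p$ are independent $N(0,\sigma^2)$ variables.

Adding $p$ changes values on $\mathcal B$ by at most $3R\|p\|$ and first derivatives by at most $\|p\|$. Since $\mathbb E\|p\|^2\le3n^2$,

$$\Pr\big[(f,h)\text{ is not }(L/2)\text{-smooth}\big]\le\delta/3. \tag{3.1}$$

Most of the analysis concerns an auxiliary process, the *forward run*. It is Algorithm 2.2 with $Z_k$ in place of $Z_k-Z_t$, and with the final test applied to the problem of stage $t$. Its iterates do not depend on $t$, and we continue them up to $k=2K$.

Theorem 3.7 is obtained from six lemmas. In all of them the input is a *fixed* $(L/2)$-smooth problem. Apart from the linear term due to $W$, the problem of each stage is then $L$-smooth, in either run.

The first lemma collects the deterministic facts.

LEMMA 3.1. *In either run, each trial step satisfies*

$$\psi_k(x)-\psi_k(x+v)\ge-Q^*-2M\Delta^3, \tag{3.2}$$

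*and $\|\nabla\psi_k(x^k)\|\le\nu$ whenever $k\ge1$ and $\|x^k\|\le R$. Algorithm 2.2 uses $\tau^{-O(1)}$ evaluations.*

*Proof.* The first three derivatives of the Euclidean norm at $z\ne0$ are bounded by $1$, $1/\|z\|$ and $3/\|z\|^2$. Apply the chain rule with $z=(h(x),\nu)$. It shows that the norm and the Lipschitz constant of $\nabla^2\psi_k$ are at most

$$8\Lambda L^3/\nu^2\le M. \tag{3.3}$$

Taylor's formula gives (3.2). If $\|\nabla\psi_k(x)\|>\nu=8M\Delta$, a steepest descent step shows that $Q^*\le-7M\Delta^2$, so the trial step is accepted. This proves the gradient bound.

Let $D_k=\psi_k(x^{k-1})-\psi_k(x^k)\ge0$. Stage $k$ has at most $D_k/(M\Delta^3)$ accepted steps and two rejected ones. Since $|\psi_{k+1}-\psi_k|\le1$ on $\mathcal B$, in Algorithm 2.2 we have

$$\sum_{k=1}^tD_k=\psi_1(0)-\psi_t(x^t)+\sum_{k=1}^{t-1}\big[\psi_{k+1}(x^k)-\psi_k(x^k)\big]\le\Gamma+K.$$

The number of evaluations is therefore at most $1+2K+(\Gamma+K)/(M\Delta^3)$. □

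The second lemma bounds the expected decrease in the forward run, independently of $M$ and $K$. Redrawing level $j$ changes the merit function on $\mathcal B$ by at most $40\Lambda Rnw_j$. To discount these changes, put

$$U_k=40\Lambda Rn\sum_{j=1}^Iw_j\lfloor k/\ell_j\rfloor,\qquad \phi_k=\psi_k-U_k,\qquad e_k=\mathbb E\,\phi_k(x^k),$$

where $\psi_0$ corresponds to $Z_0$. Then, for $i\le k$ and $x\in\mathcal B$,

$$\phi_k(x)\le\phi_i(x)+(W_k-W_i)^Tx. \tag{3.4}$$

LEMMA 3.2. *In the forward run, $0\le\mathbb E D_{k+1}\le e_k-e_{k+1}$ and $e_0-e_{2K}\le\Gamma$.*

*Proof.* By (3.4),

$$\phi_{k+1}(x^{k+1})\le\phi_k(x^k)+s\,\xi_{k+1}^Tx^k-D_{k+1}.$$

The middle term has mean zero, because $\xi_{k+1}$ is independent of $x^k$. This proves the first claim. By (2.1), we have $U_{2K}\le80\Lambda Rn^2\Gamma^{-2}\le1$ and $2R\,\mathbb E\|W_{2K}\|\le2R\sqrt{2n}/\Gamma\le1$. Hence $e_0-e_{2K}\le2L+\Lambda L+2\le\Gamma$. □

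We will use two facts about a linear combination $X$ of independent signs with $\mathbb EX^2=1$. Since $\mathbb EX^4\le3$, the Paley–Zygmund and Hölder inequalities, together with symmetry, give

$$\Pr[X\ge1/2]\ge3/32,\qquad \mathbb E\min\{0,X\}\le-1/4. \tag{3.5}$$

The third lemma shows that points with little curvature are rare.

LEMMA 3.3. *The forward run fails at step 3.2 with probability at most $4/\Gamma$.*

*Proof.* Let $E_k$ be the event that $\|x^k\|\le R$ and $u^T\nabla^2\psi_k(x^k)u\le\kappa$ for some unit vector $u$. We choose $u$ as a function of the first $k$ stages.

Suppose that no $\ell_j$ divides $k+1$. Then $\psi_{k+1}(x)=\psi_k(x)+s\xi_{k+1}^Tx$. Condition on the first $k$ stages, and assume $E_k$. By (3.5), with probability at least $3/32$,

$$|u^T\nabla\psi_{k+1}(x^k)|\ge s/2=\kappa\Delta.$$

One of the steps $\pm\Delta u$ then shows that $Q^*\le-\kappa\Delta^2/2$. As $M\Delta\le\kappa/8$, inequality (3.2) implies that the first trial step is accepted and that

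$$D_{k+1}\ge\kappa\Delta^2/4=s^2/(16\kappa).$$

Consequently, $\Pr[E_k]\le171\kappa s^{-2}\,\mathbb ED_{k+1}$.

The excluded indices form a fraction at most $2\sum_j1/\ell_j\le\Gamma^{-2}$ of $\{1,\dots,K\}$. Lemma 3.2 and (2.1) now give

$$\Pr[E_t]\le\Gamma^{-2}+\frac{171\kappa\Gamma}{Ks^2}\le343\,\Gamma^{-2}\le4/\Gamma.\qquad\square$$

The fourth lemma shows that the iterates move slowly. This is the purpose of steps 2.3 and 2.4: two distant candidates would allow a large expected gain.

LEMMA 3.4. *For each $j$, with probability at least $1-24\Gamma^{-2}$, the forward run satisfies*

$$t\ge\ell_j\qquad\text{and}\qquad\|x^t-x^{t-\ell_j}\|\le w_j^{1/3}. \tag{3.6}$$

*Proof.* Write $\ell=\ell_j$, take $\ell\le k\le K$, and put $V=W_{k+\ell}-W_k$. By (2.3) and (3.4),

$$\begin{aligned}\phi_{k+\ell}(x^{k+\ell})&\le\min\{\phi_k(x^{k-\ell})+V^Tx^{k-\ell},\ \phi_k(x^k)+V^Tx^k\}\\&\le\phi_k(x^{k-\ell})+V^Tx^{k-\ell}+\min\{0,V^T(x^k-x^{k-\ell})\}.\end{aligned}$$

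Here $V$ is independent of the first $k$ stages, and $\mathbb E\phi_k(x^{k-\ell})\le e_{k-\ell}$ by (3.4). Taking expectations and using (3.5), we obtain

$$\tfrac14s\sqrt\ell\;\mathbb E\|x^k-x^{k-\ell}\|\le e_{k-\ell}-e_{k+\ell}.$$

When we sum over $k$, each of the nonnegative differences $e_i-e_{i+1}$ appears at most $2\ell$ times. Therefore

$$\frac1K\sum_{k=\ell}^K\mathbb E\|x^k-x^{k-\ell}\|\le\frac{8\Gamma\sqrt\ell}{Ks}\le23\,\Gamma^3\sqrt{w_j}.$$

By Markov's inequality, (3.6) fails with probability at most $\ell/K+23\Gamma^3w_j^{1/6}\le24\Gamma^{-2}$. □

The fifth lemma does not involve the algorithm. On a small ball, the well conditioned constraints can be eliminated. Fresh noise then reduces the number of small singular values at every approximate KKT point to about its square root, or less.

LEMMA 3.5. *Let $0<w\le\Gamma^{-30}$, $r=w^{1/3}$, $\theta=w^{20}$, and let $q'\ge1$ be an integer. Fix $\bar x\in\mathcal B$ and a problem $(\bar f,\bar h)$ whose first derivatives are $L$-Lipschitz on $\mathcal B$, with $\|\nabla\bar h\|\le L$. Suppose that*

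$$\nabla\bar h(\bar x)\text{ has at most }2q'(d+q')\text{ singular values}\le3Lr. \tag{3.7}$$

*Let $(f,h)=(\bar f,\bar h)\oplus p$, where $p$ has independent $N(0,w^2)$ entries. Consider the event that $\|p\|\le4nw$ and there are $x\in\mathcal B$ and $\lambda$ such that*

$$\|x-\bar x\|\le r,\qquad\|\lambda\|\le\Lambda,\qquad\|h(x)\|\le\theta,\qquad\|\nabla_x\mathcal L(x,\lambda)\|\le\theta,$$

*while $\nabla h(x)$ has at least $q'$ singular values $\le\theta$. Its probability is at most $w$.*

*Proof.* Let $q$ be the number of singular values counted in (3.7). A rotation of $\mathbb R^m$ preserves the law of the noise. So we may split $h=(h_1,h_2)$, where $h_2$ has $q$ components and $\sigma_{\min}(\nabla\bar h_1(\bar x))>3Lr$. If $q=m$, the conditions on $h_1$ below are void.

Condition on the perturbation of $h_1$. We may assume that its norm is at most $4nw\le Lr$. Then $\sigma_{\min}(\nabla h_1)$ is at least $2Lr$ at $\bar x$, and at least $Lr$ on

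$$S=\{x\in\mathcal B:\|x-\bar x\|\le r,\ \|h_1(x)\|\le\theta\}.$$

We first cover $S$. Let $\Pi_0$ be the orthogonal projector onto the null space of $\nabla h_1(\bar x)$, which has dimension $d+q$. For $x,z\in S$ we have $\|\nabla h_1(\bar x)(x-z)\|\le2\theta+Lr\|x-z\|$, and hence

$$\|x-z\|\le2\|\Pi_0(x-z)\|+2\theta/r.$$

Take a maximal subset of $S$ with $\theta$-separated projections. By comparing volumes, it has at most $\theta^{-(d+q)}$ points, and it is a $(4\theta/r)$-net of $S$. Take also a $\theta$-net of the ball of radius $\Lambda$ in $\mathbb R^q$, with at most $(3\Lambda/\theta)^q$ points.

Suppose that the event occurs, so that $\|\nabla h\|\le2L$. Let $z$ and $\mu$ be net points approximating $x$ and $\lambda_2$, and let $\Pi$ project onto the null space of $\nabla h_1(z)$. With $\theta_1=\Gamma\theta/r$ and $\eta=\theta/w\ge\theta_1$, the Lipschitz bounds give

$$\|h_2(z)\|\le\eta,\qquad\|\Pi(\nabla f(z)+\nabla h_2(z)^T\mu)\|\le\eta. \tag{3.8}$$

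They also give a $q'$-dimensional space of vectors $u=(u_1,u_2)$ with $\|\nabla h(z)^Tu\|\le\theta_1\|u\|$. For such vectors, $Lr\|u_1\|\le\theta_1\|u\|+2L\|u_2\|$. Since $\theta_1\le Lr/2$, it follows that $\|u\|\le6\|u_2\|/r$. The vectors $u_2$ thus form a $q'$-dimensional subspace of $\mathbb R^q$ on which

$$\|\Pi\nabla h_2(z)^Tu_2\|\le(6\theta_1/r)\|u_2\|\le(\eta/\sqrt n)\|u_2\|.$$

Choose a minor of maximal absolute value in a basis matrix of this subspace. By Cramer's rule, the subspace has a basis that equals the identity on the corresponding $q'$ coordinates and has all its entries in $[-1,1]$. Therefore

$$\text{some }q'\text{ rows of }\nabla h_2(z)\Pi\text{ each lie within }\eta\text{ of the span of the other }q-q'. \tag{3.9}$$

Now fix $z$ and $\mu$. A Gaussian vector in $\mathbb R^i$ with independent entries of variance $w^2$, and any mean, has norm at most $\eta$ with probability at most $(\eta/w)^i$. The span in (3.9) has codimension at least $d+q'$ in the range of $\Pi$. With $\omega=q'(d+q')$, the probability of (3.9) is thus at most $n^{q'}(\eta/w)^\omega$.

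Given the matrix part of $p$, the two events in (3.8) depend on the independent vectors $c_2$ and $a$. Their joint probability is at most $(\eta/w)^{d+2q}$. By (3.7), $d+2q\le5\omega$. The union bound over the two nets is then

$$\theta^{-(d+q)}\Big(\frac{3\Lambda}\theta\Big)^qn^{q'}\Big(\frac\theta{w^2}\Big)^{d+2q+\omega}\le w^{-3(d+2q)}\Big(\frac\theta{w^3}\Big)^\omega\le\Big(\frac\theta{w^{18}}\Big)^\omega\le w.\qquad\square$$

The sixth lemma applies this reduction once for each level of the path.

LEMMA 3.6. *The forward run fails at step 3.4 with probability at most $1/\Gamma$.*

*Proof.* In this proof, $(f,h)$ denotes the problem of stage $t$. Put $r_j=w_j^{1/3}$ and $\theta_j=w_j^{20}$.

Fix $j$. Condition on a value $t\ge\ell_j$ and on every random vector except $Y^j_{\lfloor t/\ell_j\rfloor}$. This determines $\bar x=x^{t-\ell_j}$, because that vector has not been used by stage $t-\ell_j$. It also determines the problem $(\bar f,\bar h)$ obtained by removing that vector from $(f,h)$. By Lemma 3.5 with $q'=q_{I-j}$, the probability that (3.7) holds and the event of that lemma occurs is at most $2w_j$.

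Discard these events, and the failures of (3.6), for all $j$. Their total probability is at most $25n\Gamma^{-2}\le1/\Gamma$.

Suppose that step 3.4 is reached. By Lemma 3.1, (2.2) and (3.6), the pair $(x^t,\lambda(x^t))$ satisfies the four inequalities in Lemma 3.5 at every level, since $\nu\le\rho\le\theta_j$. We claim that

$$\nabla h(x^t)\text{ has fewer than }q_{I-j}\text{ singular values}\le\theta_j. \tag{3.10}$$

It is enough to verify (3.7) at level $j$, where its bound equals $q_{I-j+1}$. For $j=1$ this is immediate, as $m\le q_I$. For $j>1$,

$$\|\nabla\bar h(\bar x)-\nabla h(x^t)\|\le Lr_j+4nw_j\le2Lr_j,\qquad5Lr_j\le\theta_{j-1}.$$

So (3.7) follows from (3.10) at level $j-1$. For $j=I$, statement (3.10) says that $\sigma_{\min}(\nabla h(x^t))>\tau$. □

The forward run solves a problem near the input rather than the input itself. The noise in H2 lets us remove this difference.

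THEOREM 3.7. *Under H1–H2, with probability at least $1-\delta$, the input is $(L/2)$-smooth and Algorithm 2.2 stops without failure after $\Gamma^{O(\alpha^6)}$ evaluations.*

*Proof.* Let $F(b,t,Z)$ be the indicator of failure of the forward run on $(f_0,h_0)\oplus b$. Algorithm 2.2 meets the problems $(f_0,h_0)\oplus(p-Z_t+Z_k)$. So it fails exactly when $F(p-Z_t,t,Z)=1$.

Given $t$ and $Z$, the total variation distance between the laws of $p-Z_t$ and $p$ is at most $\|Z_t\|/\sigma$. Moreover,

$$\mathbb E\|Z_t\|\le s\sqrt{nK}+8nw_1\le2n/\Gamma\le\sigma\delta/50.$$

By (3.1) and Lemmas 3.3 and 3.6,

$$\mathbb EF(p-Z_t,t,Z)\le\mathbb EF(p,t,Z)+\frac\delta{50}\le\frac\delta3+\frac5\Gamma+\frac\delta{50}\le\frac\delta2.$$

Another use of (3.1), together with Lemma 3.1 and (2.1), completes the proof. □

## 4. Local convergence.

We now assume that the input is $(L/2)$-smooth, and show that the final test certifies quadratic convergence. Write $x=x^t$ and $\psi=\psi_t$. At steps 3.3 and 3.5,

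$$\|x\|\le R,\qquad\|\nabla\psi(x)\|\le\nu,\qquad v^T\nabla^2\psi(x)v\ge\kappa\|v\|^2\ \text{ for all }v. \tag{4.1}$$

About $\tau$, we use only that $\tau\le\Gamma^{-30}$.

We need the following form of Kantorovich's theorem [17, §12.6]. Suppose that $\|F(z_0)\|\le r$, that $\|F'(z_0)^{-1}\|\le\beta$, and that $F'$ is $C$-Lipschitz on the ball of radius $2\beta r$ about $z_0$. If $\beta^2Cr\le1/4$, the Newton iterates converge to a zero $z^*$ of $F$ in that ball, and

$$\|z_i-z^*\|\le4\beta r\,2^{-2^i}. \tag{4.2}$$

The first lemma deals with the exit *solution*.

LEMMA 4.1. *If the algorithm stops at step 3.5, Newton's method for $F=(\nabla_x\mathcal L,h)$, started at $(x,\lambda(x))$, converges to a pair $(x^*,\lambda^*)$ with error at most $2^{-2^i}$ after $i$ steps. Moreover, $\sigma_{\min}(\nabla h(x^*))\ge\tau/2$, and*

$$v^T\nabla^2_{xx}\mathcal L(x^*,\lambda^*)v\ge\tfrac12\kappa\|v\|^2\quad\text{whenever }\nabla h(x^*)v=0.$$

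*Proof.* Let $A=\nabla h(x)$ and $H=\nabla^2_{xx}\mathcal L(x,\lambda(x))$. Then $\|H\|\le\Gamma$, and $F'$ is $\Gamma$-Lipschitz within distance one of the starting pair.

Consider the system $Hv+A^Tu=b_1$, $Av=b_2$, with $\|(b_1,b_2)\|\le1$. Split $v=v_0+v_1$, with $v_0$ in the null space of $A$ and $v_1$ orthogonal to it. Then $\|v_1\|\le1/\tau$. By (2.2) and (4.1),

$$\kappa\|v_0\|^2\le v_0^THv_0=v_0^T(b_1-Hv_1).$$

Hence $\|v\|\le3\Gamma/(\kappa\tau)$ and $\|u\|\le4\Gamma^2/(\kappa\tau^2)$. We may therefore apply (4.2) with $\beta=\tau^{-3}$, $r=2\tau^7$ and $C=\Gamma$. The limit lies within $4\tau^4$ of the starting pair, so $A$ and $H$ change by at most $\tau^3$. This gives the bound on $\sigma_{\min}$.

If $v$ is a unit vector with $\nabla h(x^*)v=0$, then $\|Av\|\le\tau^3$, so $\|v_1\|\le\tau^2$. Thus

$$v^T\nabla^2_{xx}\mathcal L(x^*,\lambda^*)v\ge\kappa(1-\tau^4)-3\Gamma\tau^2-\tau^3\ge\kappa/2.\qquad\square$$

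The second lemma deals with the exit *infeasible*.

LEMMA 4.2. *If the algorithm stops at step 3.3, Newton's method for $\nabla P$, started at $x$, converges to a strict local minimizer $x^*$ of $P$ with error at most $2^{-2^i}$ after $i$ steps. Moreover,*

$$\|h(x^*)\|\ge\rho/2,\qquad\nabla^2P(x^*)\text{ is positive definite},\qquad\|\nabla h(x^*)^Th(x^*)\|\le\frac L\Lambda\|h(x^*)\|. \tag{4.3}$$

*Proof.* Within distance $\rho/(2L)$ of $x$ we have $\|h\|\ge\rho/2$. As in (3.3), $\nabla^2P$ is Lipschitz there with constant $32\Lambda L^3/\rho^2\le\tau^{-15}$.

Comparing the derivatives of the Euclidean norm at $(h(x),\nu)$ and $(h(x),0)$ gives

$$\|\nabla\psi(x)-\nabla P(x)\|\le\Lambda L\nu/\rho,\qquad\|\nabla^2\psi(x)-\nabla^2P(x)\|\le4\Lambda L^2\nu/\rho^2.$$

By (4.1), $\|\nabla P(x)\|\le\tau^{24}$, and all eigenvalues of $\nabla^2P(x)$ are at least $\kappa/2$.

Apply (4.2) with $\beta=1/\tau$, $r=\tau^{24}$ and $C=\tau^{-15}$. The limit lies within $2\tau^{23}$ of $x$, so the Hessian changes by at most $2\tau^8<\kappa/2$. The last inequality in (4.3) follows from $\nabla P(x^*)=0$. □

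We can now state the main theorem.

THEOREM 4.3. *Assume H1–H2. With probability at least $1-\delta$, over the noise and its own random choices, Algorithm 2.2 uses $\Gamma^{O(\alpha^6)}$ evaluations and returns a point $x\in\mathcal B$ with $P(x)\le P(0)+\tau$ for which one of the following holds.*

*(i) Newton's method for the KKT system converges from $(x,\lambda(x))$ to a good minimizer of (1.1). There, the least singular value of the Jacobian is at least $\Gamma^{-O(\alpha^6)}$, and the eigenvalues of the reduced Hessian are at least $\Gamma^{-5}/2$.*

*(ii) Newton's method for $\nabla P$ converges from $x$ to an infeasible strict local minimizer of $P$ that satisfies (4.3).*

*(iii) $\|x\|>R$.*

*The algorithm reports which case holds. In cases (i) and (ii), $\lceil\log_2\log_2(1/\varepsilon)\rceil$ Newton steps reduce the distance to the limit to at most $\varepsilon$, for any $\varepsilon\in(0,1/2)$. The constants in $O(\cdot)$ are absolute.*

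*Proof.* By (2.3), $P(x)\le\psi(x)\le\psi(0)\le P(0)+\Lambda\nu\le P(0)+\tau$. The rest follows from Theorem 3.7 and Lemmas 4.1 and 4.2. □

Case (iii) cannot occur if the level set $\{x:P(x)\le P(0)+1\}$ lies in the ball of radius $R$. If $n-m\ge n^\gamma$, then $\alpha=O(1/\gamma)$, and the bound is polynomial for fixed $\gamma$. In every case $\alpha\le\log_2(n+2)$, so the bound is quasi-polynomial.

## 5. Consequences and an example.

We first consider constraints that are known to be regular on a cylinder. They need not be perturbed at all.

COROLLARY 5.1. *Assume H1, with $h=h_0$ and $f(x)=f_0(x)+a^Tx$, where $a$ has independent $N(0,\sigma^2)$ entries. Suppose that $h(0)=0$. Suppose also that, for some $\tau_0\in(0,1]$, every $x\in\mathcal B$ with $\|h(x)\|\le\tau_0$ satisfies $\|x\|\le R$ and $\sigma_{\min}(\nabla h(x))\ge\tau_0$. Then case (i) of Theorem 4.3 can be reached, with probability at least $1-\delta$, in $(nLR/(\sigma\delta\tau_0))^{O(1)}$ evaluations, for every $m\le n$.*

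*Proof.* Run the algorithm with $Y_k=0$, $\Lambda=4L/\tau_0$ and $\tau=\Gamma^{-30}$. Lemmas 3.1–3.3 hold with $U_k=0$ and no excluded indices. The shift in the proof of Theorem 3.7 now involves only $a$. So, with probability at least $1-\delta$, the input is $(L/2)$-smooth and there is no failure at step 3.2.

From $\psi(x)\le\psi(0)$ we get $\|h(x)\|\le2L/\Lambda+\nu\le\tau_0$. This excludes the exits at steps 3.1 and 3.4. If $\|h(x)\|>\rho$, then $\|\lambda(x)\|\ge\Lambda/\sqrt2$. By (2.2) and Lemma 3.1, this would give $\tau_0\Lambda/\sqrt2\le L+\nu$, which is false. Hence the algorithm stops at step 3.5, and Lemma 4.1 applies. □

The infeasible outcome can also be excluded for some singular constraints, such as $h_0(x)=x_1x_2$.

COROLLARY 5.2. *Assume H1–H2. Suppose that, for every $x\in\mathcal B$ and every unit vector $u$, the Hessian of $u^Th_0$ at $x$ has at least $m$ eigenvalues below $-L/\Lambda$. Then case (ii) can be deleted from Theorem 4.3.*

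*Proof.* Affine perturbations do not change Hessians. At an infeasible $x^*\in\mathcal B$, put $u=h(x^*)/\|h(x^*)\|$. Then $\nabla^2P(x^*)$ is the sum of $\nabla^2f(x^*)+\Lambda\nabla^2(u^Th_0)(x^*)$ and a matrix of rank at most $m-1$. The former is negative definite on a subspace of dimension $m$. So the sum is not positive definite, contrary to (4.3). □

Finally, we show that noise alone does not make all local minimizers well conditioned. The algorithm has to select a suitable one.

PROPOSITION 5.3. *For every $n\ge3$ there is a function $f_0$, $n^{O(1)}$-smooth for $R=2\sqrt n$, with the following property. Whenever $\|a\|_\infty<1/4$, the function $f_0(x)+a^Tx$ has a strict local minimizer of norm at most $R$ whose least Hessian eigenvalue is at most $2^{(3-n)/2}$.*

*Proof.* Fix a smooth function $\chi$ equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[3/4,\infty)$. Fix a smooth, compactly supported function $V$ equal to $(z-b)^2/2$ for $|z-b|\le1/4$, $b\in\{0,1\}$. With $x=(y,z_1,\dots,z_{n-1})$, let

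$$f_0(x)=\frac{y^3}3+y\Big(\frac12-\sum_{i=1}^{n-1}2^{-i}\chi(z_i)\Big)+\sum_{i=1}^{n-1}V(z_i).$$

Given $a=(a_0,\dots,a_{n-1})$, choose binary digits $b_i$ such that

$$\zeta=\sum_i2^{-i}b_i-\tfrac12-a_0\in(0,2^{1-n}].$$

The point $y=\sqrt\zeta$, $z_i=b_i-a_i$ is stationary, and its Hessian is $\operatorname{diag}(2\sqrt\zeta,1,\dots,1)$. □

## 6. Conclusions.

After a small Gaussian affine perturbation, a smooth problem with a bounded penalty level set can be brought, with high probability, into a region of quadratic convergence at a cost that does not depend on the final accuracy. When the limit is feasible, full rank and second order sufficiency come out of the analysis, with explicit constants.

The result has four limitations.

- When $n-m=n^{o(1)}$, the bound without regularity is only quasi-polynomial. We do not know whether it can be made polynomial.
- Case (ii) is a local statement for the chosen $\Lambda$. It does not prove that (1.1) is infeasible.
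- The exponents are far too large for the stated parameters to be used in practice, and we report no numerical experiments.
- Inequality constraints, and constraint perturbations that preserve sparsity, are not covered.

## REFERENCES

[1] O. Angel, S. Bubeck, Y. Peres and F. Wei, *Local max-cut in smoothed polynomial time*, in Proc. STOC, 2017.

[2] R. Beier and B. Vöcking, *Typical properties of winners and losers in discrete optimization*, SIAM J. Comput., 35 (2006), pp. 855–881.

[3] R. H. Bielschowsky and F. A. M. Gomes, *Dynamic control of infeasibility in equality constrained optimization*, SIAM J. Optim., 19 (2008), pp. 1299–1325.

[4] P. Bürgisser and F. Cucker, *On a problem posed by Steve Smale*, Ann. of Math., 174 (2011), pp. 1785–1836.

[5] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, *Lower bounds for finding stationary points I*, Math. Programming, 184 (2020), pp. 71–120.

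[6] C. Cartis, N. I. M. Gould and Ph. L. Toint, *On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming*, SIAM J. Optim., 21 (2011), pp. 1721–1739.

[7] D. Cifuentes and A. Moitra, *Polynomial time guarantees for the Burer–Monteiro method*, in Proc. NeurIPS, 2022.

[8] A. R. Conn, N. I. M. Gould and Ph. L. Toint, *Trust-Region Methods*, SIAM, Philadelphia, 2000.

[9] F. E. Curtis, D. P. Robinson and M. Samadi, *Complexity analysis of a trust funnel algorithm for equality constrained optimization*, SIAM J. Optim., 28 (2018), pp. 1533–1563.

[10] L. Devroye, G. Lugosi and G. Neu, *Prediction by random-walk perturbation*, in Proc. COLT, 2013.

[11] N. Dimou and M. J. O'Neill, *A sequential cubic programming method with second-order complexity guarantees for equality constrained optimization*, arXiv:2604.02747, 2026.

[12] J. Fearnley, P. W. Goldberg, A. Hollender and R. Savani, *The complexity of computing KKT solutions of quadratic programs*, arXiv:2311.13738, 2023.

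[13] F. Goyens and C. W. Royer, *Riemannian trust-region methods for strict saddle functions with complexity guarantees*, arXiv:2402.07614, 2024.

[14] S. Gratton and Ph. L. Toint, *ADSWITCH: a simple first-order algorithm for full-rank equality constrained optimization*, arXiv:2510.16390, 2025.

[15] A. Kalai and S. Vempala, *Efficient algorithms for online decision problems*, J. Comput. System Sci., 71 (2005), pp. 291–307.

[16] A. Montanari and E. Subag, *On Smale's 17th problem over the reals*, arXiv:2405.01735, 2024.

[17] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

[18] D. A. Spielman and S.-H. Teng, *Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time*, J. ACM, 51 (2004), pp. 385–463.

[19] J. E. Spingarn and R. T. Rockafellar, *The generic nature of optimality conditions in nonlinear programming*, Math. Oper. Res., 4 (1979), pp. 425–430.

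[20] A. S. Suggala and P. Netrapalli, *Online non-convex learning: following the perturbed leader is optimal*, in Proc. ALT, 2020.

[21] Y. Yomdin, *The geometry of critical and near-critical values of differentiable mappings*, Math. Ann., 264 (1983), pp. 495–515.
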